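# Solving Equations over Causal Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar and Fandinno interpret logic programs in an infinite algebra of justifications, built from rule labels by a sum, a product and a non-commutative application. We study finite propositional theories in which these three operations and default negation may be nested freely in heads and bodies. We prove that every such theory has finitely many causal stable models, that finite terms denote them, and that all of them can be computed. When the finite set of labels is part of the input, deciding whether a stable model exists is complete for the fast-growing class $\mathbf F_{\omega^{\omega^\omega}}$. Solvability of finite systems of equations in the algebra has the same complexity, so it is decidable but not multiply recursive. In contrast, entailment and strong equivalence are undecidable even without negation, and neither has a sound and complete effective calculus. The lower bounds use rules with compound heads.

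## 1 Introduction

A rule of a logic program is usually read in one direction: from justifications of its body we build a justification of its head. Cabalar and Fandinno [3] made this reading algebraic. In their semantics an atom takes a *causal value*, formed from rule labels with three operations: $+$ for alternative causes, $*$ for joint causes and $\cdot$ for successive application. Once justifications form an algebra, we can also ask the converse question: which justifications of the parts would account for a known justification of the whole?

**Example 1.** Two couriers carry a parcel, one after the other. The tracking record shows a scan $a$ followed by a scan $b$, but not who made them. We want to know what each courier may have contributed. □

The record can be represented by a theory $\Pi_1$ with the single rule
$$\mathit{first}\cdot\mathit{second}\leftarrow a\cdot b.$$
Its minimal models give $(\mathit{first},\mathit{second})$ the values $(a\cdot b,1)$, $(a,b)$ and $(1,a\cdot b)$, where $1$ is the justification that uses no label. If we know that each courier made a scan, we add
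$$a+b\leftarrow\mathit{first}\qquad\qquad a+b\leftarrow\mathit{second}$$
and only $(a,b)$ remains.

These rules lie outside the language of [3], whose heads are literals. That paper leaves open the extension to an arbitrary syntax, the complexity of reasoning and the characterisation of strong equivalence. Later work replaced chains by causal graphs [5], whose algebra is finite when there are finitely many labels. It classified causal queries for normal programs [6] and added disjunction [4], while arbitrary theories were again listed as open in [8]. The algebra of chains is infinite even with one label, and its elements are families of languages. Since solvability of language equations with Boolean operations and concatenation is undecidable [18], it is not clear that any algorithm should exist.

In this paper we answer the three questions for finite propositional theories over the full algebra, with nested default negation but without nested implication.

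1. Every theory has finitely many causal stable models, and they can be computed.
2. With the labels given in the input, existence of a stable model is $\mathbf F_{\omega^{\omega^\omega}}$-complete. So is solvability of systems of equations.
3. Strong equivalence is $\Pi^0_1$-complete, even for theories without negation.

The class $\mathbf F_{\omega^{\omega^\omega}}$ is that of coverability in timed-arc Petri nets and data nets [11]. It lies strictly above the class of reachability in lossy channel systems [7], which is also governed by the subword order. The results reverse the usual situation in answer set programming, where existence of a stable model of a nested program is $\Sigma^p_2$-complete and strong equivalence is only coNP-complete [19].

Section 2 recalls the algebra and defines theories. Section 3 bounds the minimal models of positive theories, and Section 4 proves the matching lower bound. Section 5 adds default negation and states the main theorem. Section 6 deals with strong equivalence, and Section 7 concludes.

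## 2 Algebra of causal values

A *signature* $\langle At,Lb\rangle$ consists of a finite set of atoms and a finite set of labels. A word is a *subword* of another if it results from deleting some letters, not necessarily adjacent ones. We use the causes and values of [3], with the empty chain $\varepsilon$ adjoined to every cause.

**Definition 1 (Causes and values).** A *cause* is a possibly infinite set $C\subseteq Lb^*$ that contains $\varepsilon$ and is closed under subwords. A *value* is a set of causes that contains every cause including one of its members. A set $S$ of causes *generates* the least value ${\uparrow}S$ containing it. We put
$$U+W=U\cup W,\qquad U*W=U\cap W,\qquad U\cdot W={\uparrow}\{CD\mid C\in U,\ D\in W\}.$$
The value $0$ is empty, $1$ contains all causes, and a label $a$ denotes ${\uparrow}\{\{\varepsilon,a\}\}$. The order $\le$ is inclusion. □

When a word appears where a cause is expected, it stands for the set of its subwords. Thus $aC$ means $\{\varepsilon,a\}C$. Given generators for $U$ and $W$, their pairwise unions generate $U*W$ and their pairwise concatenations generate $U\cdot W$.

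The *depth* of a cause is the supremum of the lengths of its words. A value has *depth at most $n$* if causes of depth at most $n$ generate it, and it is *finite* if this holds for some $n$. A finite value is denoted by a finite sum of finite products of chains.

For a label $a$, write $a^{-1}C=\{w\mid aw\in C\}$ and $Ca^{-1}=\{w\mid wa\in C\}$. These sets are causes if $a\in C$, and are empty otherwise. We will use the next lemma and its mirror image without further mention.

**Lemma 1.** Let $C,D$ be causes, $U$ a value and $a$ a label.

1. $C\in a\cdot U$ iff $a^{-1}C\in U$.
2. $a^{-1}(CD)$ equals $(a^{-1}C)D$ if $a\in C$, and $a^{-1}D$ otherwise.

*Proof.* The first item holds because $aD\subseteq C$ iff $D\subseteq a^{-1}C$. For the second, $a^{-1}(CD)=(a^{-1}C)D\cup a^{-1}D$. If $a\in C$, the first set includes $D$ and hence $a^{-1}D$. Otherwise the first set is empty. □

**Definition 2 (Causal theory).** *Terms* are given by
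$$t::=0\mid 1\mid a\mid p\mid t+t\mid t*t\mid t\cdot t\mid \mathit{not}\ t\qquad(a\in Lb,\ p\in At).$$
A *rule* has the form $t_1\vee\dots\vee t_k\leftarrow s$, where $k\ge1$ and $s,t_1,\dots,t_k$ are terms. A *theory* is a finite set of rules. It is *positive* if $\mathit{not}$ does not occur in it, and *algebraic* if moreover $k=1$ in all its rules. Its *size* is the number of symbols in its rules and signature. □

**Definition 3 (Model).** An *interpretation* $I$ assigns a value to each atom. It extends to terms by Definition 1, with $I(\mathit{not}\ t)=1$ if $I(t)=0$ and $I(\mathit{not}\ t)=0$ otherwise. It is a *model* of a theory if, for each rule $t_1\vee\dots\vee t_k\leftarrow s$, some $i$ satisfies $I(s)\le I(t_i)$. □

Order, depth and finiteness extend to interpretations atom by atom. The connective $\vee$ commits to one alternative for the whole body, as advocated in [4]. A sum in a head says something weaker, namely that each cause of the body justifies some summand.

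We write an algebraic rule $t\leftarrow s$ as $s\le t$. This inequality is equivalent to the equation $s+t=t$, and an equation is a pair of inequalities. So algebraic theories are just finite systems of equations in the algebra, with atoms as unknowns.

## 3 Positive theories and minimal models

Example 1 shows that a positive theory need not have a least model, so we cannot iterate a consequence operator. Instead, we will take an arbitrary model and discard its deep causes.

To say how deep we must look, we recall some notation from [20,21]. Ordinals below $\varepsilon_0$ have the fundamental sequences $(\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta\cdot(x+1)$ and $(\gamma+\omega^\lambda)(x)=\gamma+\omega^{\lambda(x)}$, for limit $\lambda$. The Hardy iterates of a function $h$ are
$$h^0(x)=x,\qquad h^{\alpha+1}(x)=h^\alpha(h(x)),\qquad h^\lambda(x)=h^{\lambda(x)}(x).$$
We fix
$$\Theta=\omega^{\omega^{\omega^\omega}},\qquad H(x)=x+1,\qquad F=H^\Theta,\qquad g(x)=(x+1)^{x+2}.$$
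Then $F$ is the fast-growing function $F_{\omega^{\omega^\omega}}$. The class $\mathbf F_{\omega^{\omega^\omega}}$ consists of the problems decidable in time $F(f(n))$ for some $f$ in the lower levels $\mathscr F_{<\omega^{\omega^\omega}}$ of the extended Grzegorczyk hierarchy. Hardness refers to many-one reductions from these same levels. A hard problem is not multiply recursive. We use two published facts.

- **(S1)** Let $\|\alpha\|$ be the largest coefficient occurring, hereditarily, in the Cantor normal form of $\alpha$. If $r\ge1$, $\Theta>\alpha_0>\dots>\alpha_\ell$ and $\|\alpha_j\|\le g^j(r)$ for all $j$, then $g^\ell(r)\le g^\Theta(r)$ [20, Theorem 3.3 and equation (14)].
- **(S2)** The number $g^\Theta(n)$ is computable in time elementary in its value, and any problem decidable in time elementary in $g^\Theta(n)$ belongs to $\mathbf F_{\omega^{\omega^\omega}}$ [21, Corollary 4.3, Lemma 4.6 and Theorem 5.1].

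The next lemma is a quantitative form of Higman's lemma [12] for finite sets of words. Its decomposition into patterns follows Murthy and Russell [17]. Related bounds are known for words [22] and for finite sets of vectors [2].

**Lemma 2.** Let $r\ge\max(2,|At|,|Lb|)$, and let $(p_j,C_j)_{j<\ell}$ be pairs of an atom and a cause, with $C_j$ of depth at most $r^{j+1}$. Suppose that no $i<j$ satisfy both $p_i=p_j$ and $C_i\subseteq C_j$. Then $r^\ell\le g^\Theta(r)$.

*Proof.* A *factor* is a set $\{\varepsilon,a\}$, of rank $1$, or a set $S^*$ with $S\subseteq Lb$, of rank $\omega^{|S|}$. A *pattern* is a finite concatenation of factors, and its rank is the natural sum of their ranks. A *cover* is a finite list of patterns $P$. It denotes their union, and its rank is the natural sum of the ordinals $\omega^{\operatorname{rank}P}$.

Suppose that $w$ belongs to a pattern $P=X_1\cdots X_m$, say $w=w_1\cdots w_m$ with $w_i\in X_i$. For each $i$ with $w_i\ne\varepsilon$ we form a pattern $P_i$ of smaller rank. If $X_i=\{\varepsilon,a\}$, we delete $X_i$. If $X_i=S^*$ and $w_i=b_1\cdots b_l$, we replace $X_i$ by
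$$(S\setminus\{b_1\})^*\,\{\varepsilon,b_1\}\,(S\setminus\{b_2\})^*\cdots\{\varepsilon,b_{l-1}\}\,(S\setminus\{b_l\})^*.$$
Matching $w_i$ greedily from the left shows that this set contains every word of $S^*$ that lacks the subword $w_i$. Now if $v_1\cdots v_m$, with $v_i\in X_i$, lacks the subword $w$, then some $v_i$ lacks $w_i$, so the word lies in $P_i$.

Given a cover $U$ containing $w$, let $U_w$ result from replacing one pattern $P\ni w$ by the patterns $P_i$. It has smaller rank than $U$, and it contains all words of $U$ that lack the subword $w$.

We maintain a finite list of pairs $(p,U)$ such that, before step $j$, every $i\ge j$ has a listed pair $(p_i,U)$ with $C_i\subseteq U$. Initially the list holds $(p,Lb^*)$ for each atom $p$. At step $j$, we choose a listed pair $(p_j,U)$ with $C_j\subseteq U$ and replace it by all the pairs $(p_j,U_w)$ with $w\in C_j$. This preserves the invariant. Indeed, if $i>j$, $p_i=p_j$ and $C_i\subseteq U$, there is some $w\in C_j\setminus C_i$. No word of $C_i$ has the subword $w$, so $C_i\subseteq U_w$.

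Let $\alpha_j$ be the natural sum of the ordinals $\omega^{\operatorname{rank}U}$ over the list after $j$ steps. Then $\Theta>\alpha_0>\dots>\alpha_\ell$.

By induction, $x=g^j(r)$ bounds $r^{j+1}$ and, after $j$ steps, the numbers of factors per pattern, patterns per cover and listed pairs. One further step raises these four quantities to at most $x^2$, $3x$, $2x$ and $x+(x+1)^x$, none of which exceeds $g(x)$. As $|Lb|\le r$, it follows that $\|\alpha_j\|\le g^j(r)$. By (S1), $r^\ell\le g^\ell(r)\le g^\Theta(r)$. □

**Theorem 1 (Small models).** Let $\Pi$ be a positive theory of size at most $r$, with $r\ge2$. Every model $J$ of $\Pi$ lies above a model of depth at most $g^\Theta(r)$.

*Proof.* Let $J_n(p)$ be generated by the causes of $J(p)$ of depth at most $n$. For positive terms $t$ and $n\ge1$, structural induction gives two facts.

1. $J_n(t)$ has depth at most $|t|\,n$.
2. If $C\in J(t)$ has depth at most $n$, then $C\in J_n(t)$.

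For the application case of the second fact, note that $DD'\subseteq C$ implies $D,D'\subseteq C$.

Suppose that $J_{r^j}\ne J_{r^{j+1}}$ for all $j<\ell$. Choose $p_j$ and a cause $C_j\in J(p_j)\setminus J_{r^j}(p_j)$ of depth at most $r^{j+1}$. If $i<j$ and $p_i=p_j$, then $C_i\in J_{r^j}(p_j)$, so $C_i\not\subseteq C_j$. Lemma 2 gives $r^\ell\le g^\Theta(r)$. Hence there is a power $n\le g^\Theta(r)$ of $r$ with $J_n=J_{rn}$.

Consider a rule with body $s$, and an alternative $t$ of its head with $J(s)\le J(t)$. By the first fact, $J_n(s)$ is generated by causes of depth at most $rn$. They belong to $J(s)$, hence to $J(t)$, and by the second fact to $J_{rn}(t)=J_n(t)$. Thus $J_n\le J$ is a model. □

There are finitely many interpretations of a given depth. So every model lies above a minimal one, and all minimal models have depth at most $g^\Theta(r)$.

## 4 Computing with causal equations

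We now show that the bound of Theorem 1 has the right order of growth.

**Theorem 2.** Solvability of finite systems of equations over causal values, with the labels given in the input, is $\mathbf F_{\omega^{\omega^\omega}}$-hard.

Applying labels on both sides of a value lets us move along a tape. The difficulty is that causes are closed under subwords, so a solution may skip tape cells. We could forbid this if some atom told us how long the tape should be. But a tape of any length is a subword of longer ones, so a single upward closed value cannot prescribe several lengths.

Our remedy is to attach a cause $T_n$ to the $n$-th tape. If no $T_i$ is included in a later $T_j$, one value can prescribe a different length for each. The computation then proceeds in levels. Each level runs without loss, builds the next cause, and checks that the length prescribed for it is correct.

### 4.1 A long sequence of causes

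The coding below extends a familiar representation of ordinals by words (compare [7]). Order types of finite powersets are studied in [1].

**Lemma 3.** For each $r\ge2$ there are finite causes $T_0,\dots,T_N$ over an alphabet $\Sigma$ of $r+3$ letters such that $r+N\ge F(r)$ and $T_i\not\subseteq T_j$ whenever $i<j$. In time elementary in $r+n$, one can decide whether $n\le N$ and, if so, compute $T_n$.

*Proof.* Put $k=r+1$ and $\Sigma=\{a_0,\dots,a_k,c\}$. We code each ordinal $\beta<\omega^{\omega^j}$ by a word $e_j(\beta)$ over $a_0,\dots,a_j$. Let $e_0(\beta)=a_0^\beta$. If $\beta<\omega^{\omega^{j+1}}$ has digits $\gamma_m,\dots,\gamma_0$ in base $\omega^{\omega^j}$, with $\gamma_m\ne0$, let
$$e_{j+1}(\beta)=e_j(\gamma_m)\,a_{j+1}\cdots e_j(\gamma_0)\,a_{j+1},$$
and let $e_{j+1}(0)=\varepsilon$.

By induction on $j$, if $e_j(\beta)$ is a subword of $e_j(\beta')$ then $\beta\le\beta'$. For the inductive step, either $\beta'$ has more digits, or the separators match one to one and each digit of $\beta$ is at most the corresponding digit of $\beta'$.

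For $\alpha=\omega^{\beta_1}+\dots+\omega^{\beta_m}<\omega^{\omega^{\omega^k}}$ with $\beta_1\ge\dots\ge\beta_m$, let $T(\alpha)$ be the least cause containing the words $e_k(\beta_i)c^i$. Suppose $T(\alpha)\subseteq T(\alpha')$. Each $e_k(\beta_i)c^i$ is then a subword of some $e_k(\beta'_j)c^j$. So $j\ge i$ and $\beta_i\le\beta'_j\le\beta'_i$, and therefore $\alpha\le\alpha'$.

We have $\Theta(r)=\omega^{\omega^{\omega^k}}$. Start from $(\alpha_0,x_0)=(\Theta(r)(r),r)$ and apply the steps
$$(\alpha+1,x)\mapsto(\alpha,x+1),\qquad(\lambda,x)\mapsto(\lambda(x),x)$$
until $\alpha_N=0$. Both steps preserve $H^\alpha(x)$, so $F(r)=x_N\le r+N$. The ordinals decrease strictly, so $T_n=T(\alpha_n)$ has the required non-inclusions.

Finally, write ordinals without coefficients. Step $n$ multiplies the number of symbols by at most $r+n+1$. An ordinal with $m$ symbols has at most $m+1$ digits in each base above, and each digit has at most $m$ symbols. So $\alpha_n$, its code words and $T_n$ have elementary size and are computable in elementary time. □

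### 4.2 The controller

Fix a problem decided by a deterministic machine $\mathcal M$ in time $F(f(|\sigma|))$ on input $\sigma$, with $f\in\mathscr F_{<\omega^{\omega^\omega}}$. Given $\sigma$, put $r=\max(2,|\sigma|,f(|\sigma|))$ and take $T_0,\dots,T_N$ from Lemma 3. We call $0,\dots,N$ the *levels*.

Let $s_n=\exp_h(r+n)$, where $\exp_h$ is the $h$-fold iterate of $x\mapsto2^x$ and the constant $h$ is chosen below. Let $\Gamma$ be a fixed tape alphabet disjoint from $\Sigma$, with a blank and two markers $\triangleright,\triangleleft$. A *tape of level $n$* is a word of $\Gamma^{s_n}$ that begins with $\triangleright$, ends with $\triangleleft$ and has no other marker. We write $b_n$ for the blank one.

With $d_n$ the depth of $T_n$, define the finite set
$$B_n=\Gamma^{s_n}\cup\{w\in\Sigma^*\setminus T_n\mid |w|\le d_n+1\}.$$
It has two properties.

- **(B1)** If $u\in\Gamma^*$ and the cause $T_nu$ meets $B_n$, then $|u|\ge s_n$.
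- **(B2)** If $z$ is a tape of any level $m$, then $T_mz$ meets $B_n$.

The first is immediate. For the second, if $m\ge n$ then $z$ has a subword of length $s_n$. If $m<n$, then $T_m$ has a word outside $T_n$, and some prefix of that word lies in $B_n$.

Put $A=\Sigma\cup\Gamma\cup\{\#\}$, with $\#$ a new letter. A *controller* is a machine with finitely many states, a tape and a register. A *configuration* of level $n$ is a tuple $(q,u,v,K)$. Here $q$ is a state, $uv$ is a tape of level $n$, the head lies between $u$ and $v$, and the register $K$ is a cause over $A$. The *initial configuration* is $(\mathit{start},b_n,\varepsilon,\{\varepsilon\})$. The instructions are the following.

- *Right* and *left* pass over the adjacent letter $x$, replace it by $y$ and enter state $q_x$. Both $y$ and $q_x$ are determined by $q$ and $x$.
- *Fork* continues in two states $q_1$ and $q_2$.
- *Write $a$* replaces $K$ by $aK$ and enters $q_1$.
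- *Read* chooses a letter $a\in K$, replaces $K$ by $a^{-1}K$ and enters $q_a$.
- *Load* replaces $K$ by $YK$, for a cause $Y$ supplied from outside, and enters $q_1$.
- *Merge* combines $(\mathit{acc},z,\varepsilon,K)$ and $(\mathit{item},z,\varepsilon,\tilde K)$ into $(\mathit{next},z,\varepsilon,K\cup\tilde K)$.
- *Commit* passes from $(\mathit{commit},z,\varepsilon,\#T_{n+1}b_{n+1})$ to the initial configuration of level $n+1$.

The states $\mathit{acc}$, $\mathit{item}$ and $\mathit{commit}$ have no other instruction, and the states $\mathit{stop}$ and $\mathit{fail}$ have none. Instructions involving the register are executed only when $v=\varepsilon$.

From the initial configuration of level $n$, our controller behaves as follows.

1. **Test.** It simulates $r+n$ steps of $\mathcal M$ on $\sigma$, and fails if $\mathcal M$ rejects. Otherwise it stops if $n=N$, and forks into Check and Build if $n<N$.
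2. **Check.** It loads a cause and reads letters one at a time. It stops as soon as the word read belongs to $B_{n+1}$. It fails as soon as that word belongs to neither $\Gamma^*$ nor $\Sigma^*$. One of these happens within $\max(s_{n+1},d_{n+1}+1)$ reads.
3. **Build.** Let $w_1,\dots,w_m$ list $T_{n+1}$, and let $z_j$ be a fixed tape of level $n$ displaying the number $j$. By forking and writing, the controller reaches $(\mathit{acc},z_1,\varepsilon,\{\varepsilon\})$ and all the configurations $(\mathit{item},z_j,\varepsilon,\#w_jb_{n+1})$. From $(\mathit{next},z_j,\varepsilon,K)$ it proceeds to $(\mathit{acc},z_{j+1},\varepsilon,K)$ if $j<m$, and to $(\mathit{commit},z_m,\varepsilon,K)$ if $j=m$.

The successive merges in Build produce $K=\#T_{n+1}b_{n+1}$, as Commit requires.

One finite control serves all levels. It stores $\sigma$ and $r$, and recovers $n$ by measuring the tape. To read or write $s_{n+1}$ tape letters it needs only a binary counter, which occupies $O(\exp_{h-1}(r+n+1))$ cells. By Lemma 3, its remaining work needs space elementary in $r+n$, independently of $h$. Since $s_n\ge\exp_{h-1}(r+n+2)$, a sufficiently large constant $h$ makes everything fit on the tape.

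### 4.3 The equations

The labels are two disjoint copies of $A$, numbered $0$ and $1$. Every atom also has two copies. Level $n$ uses copy $n\bmod2$, and a prime switches to the other copy. The *code* of a configuration $(q,u,v,K)$ of level $n$ is the cause
$$v\,K'\,\#\,T_n\,u.$$
The configuration *holds* in $I$ if its code belongs to $I(q)$, for the copy of $q$ used by that level.

The theory $\Pi_\sigma$ contains both copies of the inequalities below. Each state is an atom, the other atoms are auxiliary, and $x,y$ range over $\Gamma$. In the first two rows, $y$ is the letter written in place of $x$.

| Instruction at $q$ | Inequalities |
|---|---|
| right | $q\le\sum_x x\cdot[q,x]$ and $[q,x]\cdot y\le q_x$ |
| left | $q\le\sum_x[q,x]\cdot x$ and $y\cdot[q,x]\le q_x$ |
| fork | $q\le q_1*q_2$ |
| write $a$ | $a'\cdot q\le q_1$ |
| read | $q\le\sum_{a\in A}a'\cdot q_a$ |
| load | $L'\cdot q\le q_1$ |
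| merge | $\mathit{acc}*\mathit{item}\le\mathit{next}+E$ |
| commit | $\mathit{commit}\le R\cdot\triangleleft'$ and $R\cdot\triangleleft'\le\mathit{start}'$ |
| fail | $\mathit{fail}\le0$ |

The atom $L$ prescribes tape lengths. It is consulted through an atom $M$, which moves the head to the end of the tape and drops the register. For every state $q$ we include
$$q\le M,\qquad M\le\#,\qquad M\le\#\cdot L+\sum_x x\cdot M_x,\qquad M_x\cdot x\le M.\tag{1}$$
The atom $E$ absorbs attempts to merge configurations with different tapes:
$$E\le M,\qquad E\le\sum_x E_x\cdot x+\sum_{x\ne y}(G_x\cdot x)*(G_y\cdot y),\qquad x\cdot E_x\le E,\qquad x\cdot G_x\le M.\tag{2}$$
Finally, for copy $0$ only, we include
$$\prod_{w\in\#T_0b_0}w\ \le\ \mathit{start},\qquad L\le\sum_{w\in B_0}w,\tag{3}$$
where a word is read as the application of its letters and $\varepsilon$ as $1$. Given $\sigma$ and $r$, the theory is computable in time elementary in $r$.

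**Lemma 4.** If $\Pi_\sigma$ has a model, then $\mathcal M$ accepts $\sigma$.

*Proof.* Let $I$ be a model. Working in the copy of level $n$, call the level *safe* if every cause of $I(L)$ that uses only letters of this copy meets $B_n$. We first prove three claims about a safe level. In each, $C=vK'\#T_nu$, where $u,v\in\Gamma^*$ and $K$ is any cause over $A$.

*(a) If $C\in I(M)$, then $|uv|\ge s_n$.* We use induction on $|v|$ and the third inequality of (1). If $C\in I(\#\cdot L)$, then $T_nu\in I(L)$, and safety and (B1) give $|u|\ge s_n$. Otherwise $(x^{-1}C)x\in I(M)$ for some $x\in\Gamma$. This cause contains $\#$ by (1), so $x$ occurs in $v$. If $v_1$ is the part of $v$ after the first $x$, the cause is $v_1K'\#T_nux$. Induction gives $s_n\le|uxv_1|\le|uv|$.

*(b) Let $|uv|=s_n$ and $x,y\in\Gamma$. If $(x^{-1}C)y\in I(M)$, then $v$ begins with $x$. If $y(Cx^{-1})\in I(M)$, then $u$ ends with $x$.* In the first case $x$ occurs in $v$, since $\#$ must survive. If it were not the first letter, the resulting cause would have fewer than $s_n$ tape letters, contradicting (a). The second case is symmetric.

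*(c) If $|uv|=s_n$, then $C\notin I(E)$.* Suppose otherwise, with $|u|$ least, and use (2). If $C$ belongs to a summand $(G_x\cdot x)*(G_y\cdot y)$, then $x(Cx^{-1})$ and $y(Cy^{-1})$ lie in $I(M)$. By (b), $u$ ends with two different letters, which is impossible. So $C$ belongs to some $E_x\cdot x$, and $x(Cx^{-1})\in I(E)\subseteq I(M)$. By (b), $u=u_0x$. Then $xvK'\#T_nu_0\in I(E)$, contradicting minimality.

Now consider a configuration of a safe level that holds in $I$, with code $C$.

- For a right move, the table gives $(x^{-1}C)y\in I(q_x)\subseteq I(M)$ for some $x$. By (b), $x$ is the adjacent letter, so the successor configuration holds. Left moves are symmetric.
- For fork and write, the successors hold directly.
- For load, the successor holds for every $Y$ with $Y'\in I(L')$.
- For read, $a'^{-1}C\in I(q_a)$ for some $a$. Primed letters occur only in the register, so $a\in K$ and the successor for this choice holds.
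- If both premises of a merge hold, the union of their codes lies in $I(\mathit{acc}*\mathit{item})$. This union is the code of the conclusion, and by (c) it lies in $I(\mathit{next})$.
- For commit, $(C\triangleleft'^{-1})\triangleleft'=(\#T_{n+1}b_{n+1})'$ belongs to $I(\mathit{start}')$. So the initial configuration of level $n+1$ holds.

No configuration in state $\mathit{fail}$ holds.

By (3), level $0$ is safe and its initial configuration holds. Suppose both are true of a level $n<N$. Test does not fail, so Check and Build are reached. Build shows that the initial configuration of level $n+1$ holds. For any cause $Y$ over $A$ with $Y'\in I(L')$, some run of Check on $Y$ consists of configurations that hold. This run cannot fail, so it stops after reading a word of $B_{n+1}$, and that word belongs to $Y$. Hence level $n+1$ is safe.

By induction, Test does not fail at level $N$. Since $r+N\ge F(r)$, the machine $\mathcal M$ accepts. □

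**Lemma 5.** If $\mathcal M$ accepts $\sigma$, then $\Pi_\sigma$ has a model.

*Proof.* We define $I$ on each copy, letting $m,\tilde m$ range over the levels that use that copy.

- $I(L)$ is generated by the causes $T_mz$, with $z$ a tape of level $m$.
- $I(M)$ is generated by the causes $v\#T_mu$, with $uv$ a tape of level $m$.
- $I(E)$ is generated by the causes $v\#T_mu\,\cup\,v\#T_{\tilde m}\tilde u$, with $uv$ and $\tilde uv$ tapes of levels $m$ and $\tilde m$, and $u\ne\tilde u$.

Run the controller from the initial configuration of every level. In Check at level $n$, make one run for each generator of $I(L')$, reading along a word of $B_{n+1}$ that it contains. Such a word exists by (B2). Call the resulting configurations *intended*. None is in state $\mathit{fail}$. Let $I(q)$ be generated by the codes of the intended configurations in state $q$.

Each remaining atom $X$ occurs on the left of exactly one inequality, of the form $X\cdot a\le X_1$ or $a\cdot X\le X_1$, where $I(X_1)$ is already defined. Put $I(X)=\{D\mid Da\in I(X_1)\}$ or $I(X)=\{D\mid aD\in I(X_1)\}$, respectively. These inequalities then hold.

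It suffices to check the others on generators of their left sides. Except for merge, each row of the table holds because the relevant successors of an intended configuration are intended. For load, this uses the fact that we loaded every generator of $I(L')$.

For merge, a generator is the union of the codes of intended configurations in states $\mathit{acc}$ and $\mathit{item}$. If their tapes are equal, so are their levels, and the union codes an intended configuration in state $\mathit{next}$. If the tapes differ, the union includes a generator of $I(E)$ with $v=\varepsilon$.

For (1), every code includes a generator of $I(M)$, and every such generator contains $\#$. A generator $v\#T_mu$ lies in $I(\#\cdot L)$ if $v=\varepsilon$, and in $I(x\cdot M_x)$ if $v$ begins with $x$.

For (2), clearly $I(E)\le I(M)$. In a generator of $I(E)$, neither $u$ nor $\tilde u$ is empty. Otherwise $v$ would begin with $\triangleright$ and both would be empty. If both end with $x$, moving this letter to the front of $v$ gives another generator, so the original one lies in $I(E_x\cdot x)$. If they end with $x\ne y$, its two parts lie in $I(G_x\cdot x)$ and $I(G_y\cdot y)$, respectively.

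Finally, (3) follows from the definition of $I(\mathit{start})$ and from (B2). □

Lemmas 4 and 5 prove Theorem 2. They also bound the size of solutions from below.

**Corollary 1.** For each $r\ge2$ there is a solvable system of equations, of size elementary in $r$, that has no solution of depth less than $F(r)$.

*Proof.* Use the construction with parameter $r$ and a machine that always accepts. In any model, level $N$ is safe and $\#T_Nb_N\in I(M)$. As in claim (a), $T_Nb_N\in I(L)$. Every cause of $I(L)$ included in $T_Nb_N$ meets $B_N$, so it contains a word of length $s_N\ge r+N\ge F(r)$. □

## 5 Default negation and stable models

Suppose that the couriers of Example 1 are only expected to make a scan when their scanners work. We obtain $\Pi_2$ by adding to $\Pi_1$ the defaults
$$a+b\leftarrow\mathit{first}*\mathit{not}\ \mathit{broken}_1\qquad\qquad a+b\leftarrow\mathit{second}*\mathit{not}\ \mathit{broken}_2.$$
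We expect the single explanation $(a,b)$. After adding $\mathit{broken}_1\leftarrow1$, we also expect $(1,a\cdot b)$. The reduct for nested expressions [15] gives exactly these answers.

**Definition 4 (Causal stable model).** The *reduct* $\Pi^I$ replaces each maximal subterm $\mathit{not}\ t$ of $\Pi$ by the constant $I(\mathit{not}\ t)$. An interpretation $I$ is a *causal stable model* of $\Pi$ if it is a minimal model of $\Pi^I$. □

A labelled normal rule $t:p\leftarrow q_1\wedge\dots\wedge q_m\wedge\mathit{not}\ q_{m+1}\wedge\dots\wedge\mathit{not}\ q_n$ becomes
$$p\leftarrow(q_1*\dots*q_m*\mathit{not}\ q_{m+1}*\dots*\mathit{not}\ q_n)\cdot t.$$
On finite programs with finite labels, Definition 4 therefore agrees with [3]. When $Lb=\emptyset$, it gives the stable models of nested programs without classical negation [15].

**Theorem 3 (Main theorem).** Every finite causal theory has finitely many causal stable models. They are all finite, and a list of terms denoting them can be computed. With the signature given in the input, the following problems are $\mathbf F_{\omega^{\omega^\omega}}$-complete:

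1. whether a finite system of equations over causal values has a solution;
2. whether a theory has a causal stable model;
3. whether two theories have the same causal stable models.

*Proof.* Let $r\ge2$ bound the size of $\Pi$, and put $d=g^\Theta(r)$. Every reduct is positive and has size at most $r$. By Theorem 1, every stable model has depth at most $d$. The same theorem shows that a model of a reduct is minimal iff no model of that reduct of depth at most $d$ lies strictly below it.

We can therefore compute $d$, list all interpretations of depth at most $d$, and test stability within this list. Terms are evaluated on finite sets of generators, and $U\le W$ holds iff every generator of $U$ includes a generator of $W$. The whole procedure takes time elementary in $d$. By (S2), the second and third problems belong to $\mathbf F_{\omega^{\omega^\omega}}$.

By Theorem 1, an algebraic theory has a model iff it has a minimal one, that is, a stable one. So the first problem reduces to the second. The second reduces to the complement of the third, by comparison with $\{0\leftarrow1\}$. The class is closed under complement, so Theorem 2 gives hardness of all three. □

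The semantics of disjunction in [4] also discards a minimal model when another model has a strictly smaller set of non-zero atoms. As every model lies above a minimal one, this can be tested on the same list. Theorem 3 therefore holds under that convention too.

## 6 Entailment and strong equivalence

A theory *entails* a rule if all its models satisfy the rule. Theories $\Pi$ and $\Pi'$ are *strongly equivalent* if $\Pi\cup\Delta$ and $\Pi'\cup\Delta$ have the same causal stable models for every theory $\Delta$, possibly over a larger finite signature. Without labels, strong equivalence is equivalence in the logic of here-and-there [14]. With causal chains, no effectively axiomatised logic can play this role.

**Theorem 4.** Entailment of an inequality by an algebraic theory is $\Pi^0_1$-hard. Strong equivalence of causal theories is $\Pi^0_1$-complete, and is hard already for algebraic theories. In particular, neither relation is recursively enumerable.

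*Proof.* Strong equivalence is in $\Pi^0_1$, because we can enumerate the contexts $\Delta$ and apply Theorem 3. For hardness, we use the fact that existence of a doubly periodic tiling by a finite set of Wang tiles is $\Sigma^0_1$-complete [10]. We also use an observation exploited by Mayr [16]: an infinite lossy computation whose storage never grows is eventually free of losses.

*From tiles to queues.* Write $\mathsf w,\mathsf e,\mathsf s,\mathsf n$ for the four colours of a tile. We form an automaton whose letters are the colours and a new letter $\diamond$. Its states are $o$ and the pairs of colours. A transition $(p,x,y,q)$ goes from $p$ to $q$, reading $x$ and writing $y$. For every tile and every colour $c$, the transitions are
$$(o,\mathsf s,\mathsf n,(\mathsf w,\mathsf e)),\qquad((c,\mathsf w),\mathsf s,\mathsf n,(c,\mathsf e)),\qquad((c,c),\diamond,\diamond,o).$$
A *cycle* is a periodic sequence of transitions $(p_i,x_i,y_i,p_{i+1})_{i\in\mathbb Z}$, together with some $n\ge1$ such that $y_i=x_{i+n}$ for all $i$.

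Scanning the successive rows of a tiled torus, with $\diamond$ after each row, gives a cycle. Conversely, take a cycle. If it has no $\diamond$-transition, placing the tile of transition $i+nj$ at position $(i,j)$ gives a doubly periodic tiling. Otherwise, the positions of the $\diamond$-transitions are invariant under a shift by $n$. The tiles between two consecutive ones form a non-empty row whose end colours agree. The shifts of this row by multiples of $n$ stack into a periodic strip, which we repeat horizontally. So a cycle exists iff a doubly periodic tiling does.

*From queues to equations.* Take the letters as labels and let $\Lambda$ be their sum. For all states $p$ and transitions $\delta=(p,x,y,q)$, the theory $\Pi$ contains
$$p\le\sum_{\delta=(p,x,y,q)}x\cdot Y_\delta,\qquad Y_\delta\cdot y\le q,\qquad p\le Z,\qquad\Lambda\cdot Z\le Z\cdot\Lambda.$$
Let $\varphi$ be the inequality $\sum_p p\le\Lambda\cdot Z$.

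Suppose there is a cycle. Let $I(Z)$ be generated by all words of length $n$. Let $I(p)$ be generated by the words $x_i\cdots x_{i+n-1}$ with $p_i=p$, and $I(Y_\delta)$ by the words $x_{i+1}\cdots x_{i+n-1}$ for which transition $i$ is $\delta$. Then $I$ is a finite model of $\Pi$. It violates $\varphi$, whose right side requires a word of length $n+1$.

Conversely, let a model $I$ of $\Pi$, over any larger finite signature, have a cause $C_0\in I(p_0)\setminus I(\Lambda\cdot Z)$. The first two inequalities yield transitions $(p_i,x_i,y_i,p_{i+1})$ and causes
$$C_{i+1}=(x_i^{-1}C_i)y_i\in I(p_{i+1})\qquad(i\ge0).$$

No $C_i$ lies in $I(\Lambda\cdot Z)$. Indeed, if $C_{i+1}$ did, the last inequality would give $C_{i+1}a^{-1}\in I(Z)$ for some letter $a$. Since $C_{i+1}a^{-1}\subseteq x_i^{-1}C_i$, we would get $C_i\in I(\Lambda\cdot Z)$, and ultimately the same for $C_0$. On the other hand, $C_i\in I(Z)$. It follows that $x_i^{-1}C_i\ne C_i$ for all $i$.

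Write $C_i=D_iw_i$ with $w_i$ a word, starting from $D_0=C_0$ and $w_0=\varepsilon$. As long as $x_i\in D_i$, we can take $D_{i+1}=x_i^{-1}D_i$, which is a proper subset of $D_i$ by the previous paragraph. By Higman's lemma [12], there is no infinite strictly descending chain of causes. So eventually $x_i\notin D_i$, and every later cause is the set of subwords of a single non-empty word.

The lengths of these words never increase, so they become constant. From then on, each step removes exactly the first letter and appends one. Some pair of a state and a word repeats, and this gives a cycle.

Thus $\Pi$ entails $\varphi$ iff there is no doubly periodic tiling. If there is none, $\Pi$ and $\Pi\cup\{\varphi\}$ have the same models and no negation, so they are strongly equivalent. If there is one, take the finite model $I$ above. Let $\Delta$ contain $p\leftarrow t_p$ for every atom $p$, where the term $t_p$ denotes $I(p)$. Then $I$ is the least model of $\Pi\cup\Delta$, hence stable, but it is not a model of $\Pi\cup\{\varphi\}\cup\Delta$. □

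This also explains why Definition 2 excludes nested implication. Let $U\to W$ be the largest value $X$ with $U*X\le W$.

**Corollary 2.** Existence of a model is undecidable for algebraic theories extended with a single occurrence of $\to$.

*Proof.* The value $U\to W$ equals $1$ iff $U\le W$. A value differs from $1$ iff it lies below the sum $\Lambda$ of all labels. So $\Pi\cup\{(s\to t)\le\Lambda\}$ has a model iff $\Pi$ does not entail $s\le t$. □

## 7 Conclusions

For finite propositional theories, the three operations on causal chains and default negation can be nested freely without losing finiteness or computability of stable models. Existence of a stable model is $\mathbf F_{\omega^{\omega^\omega}}$-complete, and this complexity is already present in the equations of the algebra. Entailment and strong equivalence are undecidable. The decidability result rests on minimality, which lets us discard deep causes, whereas a context can single out models of any finite depth.

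Some questions remain. Our lower bounds use compound heads and a growing set of labels. They say nothing about the normal programs of [3], and they do not give the exact complexity for a fixed set of labels. Corollary 2 concerns models, so it does not settle existence of equilibrium models under a here-and-there reading of nested implication.

Two neighbouring areas offer points of comparison. Kunc [13] uses well quasi-orders to prove regularity of maximal solutions of certain language inequalities. Here the subword order bounds all minimal solutions and determines the complexity of solvability. In substructural logic, deducibility in the full Lambek calculus with weakening is $\mathbf F_{\omega^\omega}$-complete [9]. Application obeys weakening too, but our unknowns range over one fixed algebra whose values are generated by sets of words. It would be interesting to know which other algebras of justifications have decidable equations, and at what cost.

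## References

1. S. Abriola, S. Halfon, A. Lopez, S. Schmitz, Ph. Schnoebelen, I. Vialard. Measuring well quasi-ordered finitary powersets. arXiv:2312.14587.
2. A. R. Balasubramanian. Complexity of controlled bad sequences over finite sets of $\mathbb N^d$. LICS 2020. arXiv:1909.01667.
3. P. Cabalar, J. Fandinno. An algebra of causal chains. arXiv:1312.6134, 2013.
4. P. Cabalar, J. Fandinno. Justifications for programs with disjunctive and causal-choice rules. *Theory and Practice of Logic Programming* 16, 2016.
5. P. Cabalar, J. Fandinno, M. Fink. Causal graph justifications of logic programs. *Theory and Practice of Logic Programming* 14, 2014.
6. P. Cabalar, J. Fandinno, M. Fink. A complexity assessment for queries involving sufficient and necessary causes. JELIA 2014.
7. P. Chambart, Ph. Schnoebelen. The ordinal recursive complexity of lossy channel systems. LICS 2008.
8. J. Fandinno. Deriving conclusions from non-monotonic cause-effect relations. *Theory and Practice of Logic Programming* 16, 2016.
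9. V. Greati, R. Ramanayake. Deducibility in the full Lambek calculus with weakening is HAck-complete. Advances in Modal Logic 2024.
10. Yu. Gurevich, I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal* 13, 1972.
11. S. Haddad, S. Schmitz, Ph. Schnoebelen. The ordinal-recursive complexity of timed-arc Petri nets, data nets, and other enriched nets. LICS 2012.
12. G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2, 1952.
13. M. Kunc. Regular solutions of language inequalities and well quasi-orders. *Theoretical Computer Science* 348, 2005.
14. V. Lifschitz, D. Pearce, A. Valverde. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2, 2001.
15. V. Lifschitz, L. R. Tang, H. Turner. Nested expressions in logic programs. *Annals of Mathematics and Artificial Intelligence* 25, 1999.
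16. R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.
17. C. Murthy, J. Russell. A constructive proof of Higman's lemma. LICS 1990.
18. A. Okhotin. Decision problems for language equations. *Journal of Computer and System Sciences* 76, 2010.
19. D. Pearce, H. Tompits, S. Woltran. Characterising equilibrium logic and nested logic programs: reductions and complexity. *Theory and Practice of Logic Programming* 9, 2009.
20. S. Schmitz. Complexity bounds for ordinal-based termination. Reachability Problems 2014. arXiv:1407.5896.
21. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8, 2016. arXiv:1312.5686.
22. S. Schmitz, Ph. Schnoebelen. Multiply-recursive upper bounds with Higman's lemma. ICALP 2011.
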